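# How Block Order Limits Orthogonal Convolutions with Auxiliary Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Block Convolution Orthogonal Parameterization (BCOP) of Li et al. builds a $K\times K$ orthogonal convolution from $K-1$ vertical and $K-1$ horizontal two-tap blocks. It is incomplete, and its authors asked whether re-ordering the blocks would help. We allow any order and any number of auxiliary channels, and keep the kernel size $K$. The *attenuation* of an order is the factor by which a 1-Lipschitz $K\times K$ kernel must be scaled down, in the worst case, to be represented exactly.

We determine the attenuation of every order up to a factor $O(\log K)$. It is exactly $\sqrt K$ for the separable order. For any fixed $r\ge3$, the best order with at most $r$ one-dimensional passes has attenuation $\Theta(\log K)$. Bounded attenuation requires $\Omega(\log K)$ passes. The alternating order used by BCOP has attenuation at most an absolute constant, and no order goes below $\sqrt2$. In this measure, re-ordering can improve BCOP by at most a constant factor.

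## 1 Introduction

Lipschitz constrained networks lose expressive power when their layers cannot use the whole Lipschitz budget. Li et al. [1] addressed this for convolutions with BCOP, a product of two-tap orthogonal blocks that alternate between the two spatial directions. They proved that auxiliary channels let one connected family represent every BCOP kernel. They also found an orthogonal kernel outside BCOP, and asked whether other orders of the blocks reach all orthogonal kernels.

Without auxiliary channels, the filter bank literature gives a negative answer at the same kernel size [5, 6]. That answer does not say how much is lost, or whether one order is better than another. Both questions matter because different orders are in use. For example, Su et al. [2] place all blocks of one direction before all blocks of the other.

With auxiliary channels, every order can represent every $K\times K$ kernel $f$ after dividing it by a large enough number $a$. The gradient passed back through the main channels is then also divided by $a$. We study the best worst-case value of $a$. In 1-D it is 1. In 2-D we obtain the following values.

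| Order of the blocks | Attenuation |
|---|---|
| Separable (two passes) | exactly $\sqrt K$ |
| $s$ adjacent swaps away from separable | $K/\sqrt{K+s}$, up to a factor $O(\log K)$ |
| Best with at most $r$ passes, $r\ge3$ fixed | $\Theta(\log K)$ |
| Any order with $r$ passes | $\Omega\big(\sqrt{(\log K)/r}\big)$ |
| Alternating (BCOP) | between $\sqrt2$ and $578$ |

The main contributions are the lower bounds. The logarithmic ones use an explicit single-channel kernel and hold for passes of any length and width.

All results concern exact representation by a linear layer. The constants are not optimized, and they do not rank the orders for small kernels such as $3\times3$.

## 2 Background

### 2.1 Kernels as Matrix Polynomials

Fix $K\ge2$ and put $N=K-1$. A $K\times K$ kernel is a polynomial

$$f(z,w)=\sum_{i,j=0}^N f_{ij}z^iw^j$$

with matrix coefficients, where $z$ and $w$ are the vertical and horizontal shifts. Let $\|f\|$ be the largest operator norm of $f(z,w)$ over $|z|=|w|=1$. This is the supremum, over image sizes, of the $L_2$ Lipschitz constant under cyclic padding. A real kernel is *orthogonal* if all these values are unitary. The letter $C$ denotes absolute constants.

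### 2.2 Two Factorization Theorems

**Matrix Fejér–Riesz theorem [11].** Let $g(z)$ be a matrix polynomial of degree at most $m$ with $\|g\|\le1$. Then $I-g^*g=q^*q$ on the unit circle for some matrix polynomial $q$ of degree at most $m$.

**Agler's realization theorem [12].** Let $G(z,w)$ be a matrix polynomial with $\|G\|\le1$. There are Hilbert spaces $\mathcal H_1,\mathcal H_2$ and a contraction $E=(E_{ab})_{a,b\in\{0,1\}}$, with $E_{11}$ acting on $\mathcal H_1\oplus\mathcal H_2$, such that

$$G=E_{00}+E_{01}Z(I-E_{11}Z)^{-1}E_{10},\qquad Z=zI_{\mathcal H_1}\oplus wI_{\mathcal H_2},\qquad |z|,|w|<1 .$$

## 3 Attenuation of Block Orders

### 3.1 Orders and Auxiliary Channels

For an orthogonal projector $P$ and $x\in\{z,w\}$, the two-tap block is $V_P(x)=P+x(I-P)$. For a word $\sigma=x_1\cdots x_\ell$, let $\mathcal C(\sigma)$ be the set of products

$$X_0V_{P_1}(x_1)X_1\cdots V_{P_\ell}(x_\ell)X_\ell, \tag{1}$$

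where the $X_p$ are constant contractions of any compatible finite sizes.

The real members of $\mathcal C(\sigma)$ are exactly the upper-left corners of the orthogonal kernels $HV_{P_1}(x_1)\cdots V_{P_\ell}(x_\ell)$ (Lemma A.1). Taking a corner means feeding zeros to the auxiliary inputs and discarding the auxiliary outputs.

An **order** is a word with $N$ letters of each kind. BCOP uses $(zw)^N$. The separable orders are $z^Nw^N$ and $w^Nz^N$.

**Definition (Attenuation).** Put

$$\|f\|_\sigma=\inf\{a>0:f/a\in\mathcal C(\sigma)\},\qquad \alpha(\sigma)=\sup_{\|f\|\le1}\|f\|_\sigma .$$

The supremum runs over $K\times K$ kernels with any numbers of channels.

### 3.2 Distance from the Separable Order

Count the pairs of positions in $\sigma$ with a $w$ to the left of a $z$, and those with a $z$ to the left of a $w$. Let $\operatorname{inv}(\sigma)$ be the smaller count. It is the number of adjacent swaps needed to make $\sigma$ separable.

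**Theorem 1 (Attenuation of Every Order).** *For an order $\sigma$, let $\Lambda=K/\sqrt{K+\operatorname{inv}(\sigma)}$. Then*

$$\Lambda/15\ \le\ \alpha(\sigma)\ \le\ C\big(\Lambda\sqrt{\log K}+\log K\big).$$

*If $\sigma$ is separable, then $\alpha(\sigma)=\sqrt K$. Both lower bounds hold for orthogonal targets.*

For the lower bound, we replace the two shifts by unitaries that commute only up to a phase. A product with few inversions stays bounded under this substitution, while a suitable target becomes large. The proofs are in Appendices B and C.

### 3.3 Number of Passes

A **pass** is a maximal run of equal letters. Three passes already give $\Lambda=O(1)$, so the lower bound of Theorem 1 cannot distinguish them from BCOP. The next theorem does.

**Theorem 2 (Attenuation with Few Passes).**

*(a) Let $K\ge5$ and $L=\lfloor\log_2N\rfloor-1$. There is a real single-channel $K\times K$ kernel $f$ with $\|f\|\le1$ and the following property. Suppose that $f/a=G_1\cdots G_r$ with $a>0$, where each $G_i$ is a matrix polynomial in $z$ alone or in $w$ alone, of any degree and size, with $\|G_i\|\le1$. Then*

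$$a\ \ge\ \max\left\{\frac{L}{40r^2},\ \frac1{130}\sqrt{\frac Lr}\right\}.$$

*In particular, this is a lower bound on $\alpha(\sigma)$ for every order with $r$ passes.*

*(b) For $3\le r\le K$, some order with at most $r$ passes has $\alpha(\sigma)\le C\log K/\log r$.*

The first term in (a) matches (b) for fixed $r$. It also shows that the term $\log K$ in Theorem 1 is necessary. The second term shows that attenuation $a$ requires $r=\Omega(a^{-2}\log K)$ passes.

The target has large derivatives along the diagonal $z=w$ at each of $L$ scales. A single pass can contribute only a bounded amount to these derivatives, summed in squares over all scales. Appendix D makes this precise, and Appendix E proves (b).

### 3.4 The Alternating Order

**Theorem 3 (BCOP Is Optimal up to a Constant).** *For every $K\ge2$, we have $\alpha((zw)^N)\le578$. Conversely, there is a four-channel orthogonal $K\times K$ kernel $U$ with $\|U\|_\sigma\ge\sqrt2$ for every order $\sigma$.*

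The proofs are in Appendices B and E. By Theorem 3, the target of Theorem 2(a), divided by $579$, is a corner of a BCOP kernel. So Theorem 2(a) also holds, with smaller constants, for a multi-channel orthogonal target that BCOP represents with no attenuation.

## 4 Related Work

**Orthogonal Convolutions.** BCOP [1] adapts the 1-D factorization of Kautsky and Turcajová [3] and the 2-D construction of Xiao et al. [4]. Su et al. [2] parameterize separable kernels. The non-factorable 2-D kernels of Venkataraman and Levy [5] and Park [6] concern a fixed number of channels.

**Operator Theory.** The closest predecessor of Theorem 2(a) is due to Pisier [7]. He constructed commuting operators that are each similar to a contraction, but not jointly so. This implies that the attenuation of a fixed number of passes is unbounded in $K$.

The Hankel factorizations in Appendix C follow Peller [8] and Hartz [10]. Hartz also bounded the three-variable von Neumann constant for homogeneous polynomials by splitting their spectrum. The upper bound of Theorem 3 is a close relative of that result and uses the same idea. Lemma D.1 is a device from Bourgain [9].

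**Quantum Signal Processing.** The product (1) is a circuit that queries two commuting signals in the order $\sigma$, and $\|f\|_\sigma$ is its best normalization. Lemma B.1 is the complete boundedness of such circuits [13].

Jing et al. [14] represent any scalar polynomial with exactly its degree in queries. Their normalization, $\sum_j\|\sum_if_{ij}z^i\|$ in two variables, can be of order $K\|f\|$. They and Low [15] also characterize the attainable normalization for a given target and order. The unrolling in Lemma E.1 is due to Belovs, Jeffery and Yolcu [16]. Low [15] developed it for transfer functions, trading extra queries for normalization close to 1.

**Comparison to Our Results.** The upper bounds combine the tools above. In two variables, Theorem 3 lowers the worst-case normalization of [14] from order $K$ to a constant, with the same number of queries. To our knowledge, the dependence on inversions, the sharp rate $\log K$ for every fixed $r\ge3$, and the need for $\Omega(\log K)$ passes are new.

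## 5 Conclusion and Future Work

At equal kernel size and unlimited width, the alternating order of BCOP is within a constant factor of the best order. Separable orders lose a factor $\sqrt K$, and any bounded number of passes loses a factor of order at least $\log K$.

We did not determine the number of passes needed for bounded attenuation. It is $\Omega(\log K)$, while $K^\delta$ passes give attenuation $O(1/\delta)$. The best constant in Theorem 3, and the number of auxiliary channels needed for constant attenuation, also remain open here.

## References

[1] Q. Li, S. Haque, C. Anil, J. Lucas, R. Grosse, J.-H. Jacobsen. Preventing gradient attenuation in Lipschitz constrained convolutional networks. NeurIPS, 2019.

[2] J. Su, W. Byeon, F. Huang. Scaling-up diverse orthogonal convolutional networks with a paraunitary framework. arXiv:2106.09121.

[3] J. Kautsky, R. Turcajová. A matrix approach to discrete wavelets. In *Wavelets: Theory, Algorithms, and Applications*, 1994.

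[4] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML, 2018.

[5] S. Venkataraman, B. Levy. State space representations of 2-D FIR lossless transfer matrices. IEEE Trans. Circuits Syst. II, 1994.

[6] H. Park. Parametrized family of 2-D non-factorable FIR lossless systems and Gröbner bases. Multidimens. Syst. Signal Process., 2001.

[7] G. Pisier. Joint similarity problems and the generation of operator algebras with bounded length. Integral Equations Operator Theory, 1998.

[8] V. Peller. Estimates of functions of power bounded operators on Hilbert spaces. J. Operator Theory, 1982.

[9] J. Bourgain. On the similarity problem for polynomially bounded operators on Hilbert space. Israel J. Math., 1986.

[10] M. Hartz. On von Neumann's inequality on the polydisc. arXiv:2311.14548.

[11] M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. J. Math. Anal. Appl., 1968.

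[12] J. Agler. On the representation of certain holomorphic functions defined on a polydisc. Oper. Theory Adv. Appl. 48, 1990.

[13] S. Arunachalam, J. Briët, C. Palazuelos. Quantum query algorithms are completely bounded forms. SIAM J. Comput., 2019.

[14] M. Jing, X. Wang, Z. Yu, L. Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393.

[15] G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.

[16] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. Quantum, 2024. See also A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, 2023.

## Appendix A: Basic Properties of Block Products

We allow complex matrices in (1). The first lemma shows that this changes nothing.

**Lemma A.1 (Auxiliary Channels).** *A real kernel lies in $\mathcal C(\sigma)$ if and only if it is a corner of $HV_{P_1}(x_1)\cdots V_{P_\ell}(x_\ell)$, with $H$ real orthogonal and each $P_p$ real of half rank. Real and complex targets give the same $\alpha(\sigma)$.*

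*Proof.* Such corners have the form (1). Conversely, suppose (1) equals a real kernel $h$. Replace each entry $a+\mathrm ib$ of each constant matrix by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This gives a real product equal to $h\otimes I_2$.

Pad with zeros so that all matrices are $m\times m$. Dilate each $X_p$ to an orthogonal matrix on the $m$ main channels and $m$ fresh channels that no other factor touches. The main corner of the product is unchanged. Move the orthogonal matrices to the left using $V_PO=OV_{O^TPO}$. Finally, double the width and extend each projector diagonally to half rank, as in [1, Theorem 3].

The same replacement turns a complex target $f$ into a real one. In a constant unitary basis, this real target is $f\oplus\bar f$, where $\bar f$ has conjugated coefficients. It has norm $\|f\|$, it compresses to $f$, and it is orthogonal when $f$ has unitary values. ∎

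Subwords below need not be contiguous.

**Lemma A.2 (Closure Properties).** *The following hold, also with $z$ and $w$ exchanged.*

1. *$\|f\|\le\|f\|_\sigma$, $\ \|f+g\|_\sigma\le\|f\|_\sigma+\|g\|_\sigma$, and $\|fg\|_{\sigma\tau}\le\|f\|_\sigma\|g\|_\tau$.*
2. *If $\tau$ is a subword of $\sigma$ omitting at least $a$ letters $z$ and $b$ letters $w$, then $\|z^aw^bf\|_\sigma\le\|f\|_\tau$.*
3. *For an order $\sigma$, $\|z^Nf(1/z,w)\|_\sigma=\|f\|_\sigma$.*
4. *If $g(z)$ has degree at most $m$, then $\|g\|_{z^m}=\|g\|$.*

*Proof.* For 1, note that $\mathcal C(\sigma)$ is closed under direct sums and compressions, and is therefore convex. The other two inequalities are immediate. For 2, use $P=I$ or $P=0$ at the omitted letters. For 3, replace $P$ by $I-P$ at every $z$.

For 4, let $\|g\|\le1$ and $m\ge1$. The Fejér–Riesz theorem extends $g$ to $u=\binom gq=\sum_{i\le m}u_iz^i$ with $u^*u=I$ on the circle. Hence $u_0^*u_m=0$. If $P$ projects onto the range of $u_0$, then $V_P(1/z)u$ is an isometry-valued polynomial of degree at most $m-1$. Induct on $m$. ∎

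Summing over monomials gives $\alpha(\sigma)\le K^2$ for every order.

A function $\mu$ on the integers acts in $z$ by $\mu^zf=\sum\mu(i)f_{ij}z^iw^j$, and similarly in $w$. A **hat** of width $n$ and integer peak $c$ is $\mu(i)=(1-|i-c|/n)_+$. It acts by convolution with a modulated Fejér kernel, so it does not increase $\|f\|$. The hats of width $n$ with peaks in $n\mathbb Z$ sum to 1.

## Appendix B: Lower Bounds from Noncommuting Shifts

Expand a product $h$ of the form (1) as $\sum_{e\in\{0,1\}^\ell}h_e\prod_px_p^{e_p}$. Here $e_p=0$ selects $P_p$ and $e_p=1$ selects $I-P_p$.

**Lemma B.1 (Substitution).** *For contractions $R_{p,0},R_{p,1}$ of compatible sizes,*

$$\Big\|\sum_eh_e\otimes R_{1,e_1}\cdots R_{\ell,e_\ell}\Big\|\le1 .$$

*Proof.* The sum is a product of the contractions $X_p\otimes I$ and $P_p\otimes R_{p,0}+(I-P_p)\otimes R_{p,1}$. ∎

**Proof of the lower bounds in Theorem 1.** By symmetry, assume that the set $\mathcal I$ of pairs $p<q$ with $x_p=w$ and $x_q=z$ has size $s=\operatorname{inv}(\sigma)$. Let $S,T$ be unitaries with $TS=\omega ST$, and define $h[S,T]=\sum h_{ij}\otimes S^iT^j$.

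Put $R_{p,0}=I$, and let $R_{p,1}$ be $S$ or $T$ according as $x_p$ is $z$ or $w$. If $e$ contributes to $z^iw^j$, then

$$S^iT^j=\prod_{(p,q)\in\mathcal I}\big(1+(\bar\omega-1)e_pe_q\big)\;R_{1,e_1}\cdots R_{\ell,e_\ell}.$$

Expand the scalar product. Multiplying by a monomial in the $e_p$ amounts to setting some of the $R_{p,0}$ to zero. Lemma B.1 applies to each resulting term, so

$$\|h[S,T]\|\le(1+|\omega-1|)^s\qquad\text{for all }h\in\mathcal C(\sigma). \tag{2}$$

For $2\le n\le K$, let $d=\lfloor N/(n-1)\rfloor\ge K/(2n)$. Define the $n\times n$ target

$$U_n(z,w)_{b,a}=n^{-1/2}e^{2\pi\mathrm iab/n}z^{da}w^{db},\qquad 0\le a,b<n .$$

It is unitary on the torus. Take $S,T$ to be clock and shift matrices with $\omega=e^{2\pi\mathrm i/(nd^2)}$. The blocks of $U_n[S,T]$ are then $n^{-1/2}T^{db}S^{da}$, so its norm is $\sqrt n$. By (2),

$$\|U_n\|_\sigma\ge\sqrt n\,e^{-2\pi s/(nd^2)}\ge\sqrt n\,e^{-8\pi ns/K^2}.$$

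For $s=0$, the choice $n=K$ gives $\sqrt K$.

In general, let $y=K^2/(K+50s)\ge\Lambda^2/50$. If $y<2$, then $\Lambda/15<1$ and the identity kernel suffices. Otherwise take $n=\lfloor y\rfloor\ge2y/3$. This gives

$$\|U_n\|_\sigma\ge e^{-8\pi/50}\Lambda/\sqrt{75}\ge\Lambda/15. \qquad∎$$

**Proof of the lower bound in Theorem 3.** Suppose $\sigma$ begins with $z$. We apply Lemma B.1 with three tensor factors. Each factor is the identity wherever it is not specified.

1. If $N\ge2$, let $v_0,v_1$ be the standard basis of $\mathbb R^2$. Use $v_{e_p}^T$ at the first $z$, $v_{e_p}$ at the last $z$, and $v_{e_p}v_{e_p}^T$ at every other $z$. The product is 1 if all these $e_p$ agree, and 0 otherwise.
2. Do the same for the letters $w$.
3. Use $S^{e_p}$ at the first $z$ and $T^{e_p}$ at the first $w$, where $TS=-ST$.

For $h\in\mathcal C(\sigma)$ we obtain

$$\Big\|\sum_{a,b\in\{0,1\}}h_{aN,bN}\otimes S^aT^b\Big\|\le1 .$$

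For the real kernel $U_2$, this sum has blocks $2^{-1/2}T^bS^a$ and norm $\sqrt2$. Orders beginning with $w$ are symmetric, so $U=U_2(z,w)\oplus U_2(w,z)$ works for every order. ∎

## Appendix C: An Upper Bound for Every Order

For the separable order, write $f=\sum_jf_j(z)w^j$ as the row $(f_j(z))_j$ times the column $(w^jI)_j$. The row has norm at most $\|f\|$ by Parseval's identity in $w$. The column has norm $\sqrt K$. Lemma A.2 gives $\alpha(z^Nw^N)\le\sqrt K$.

For general orders we may assume $N\ge4$. Put $m=\lfloor N/4\rfloor$, so that $K\le8m$.

For intervals $J,J'$ of nonnegative integers with $J+J'\subseteq[0,N]$, let $\mu_{J,J'}=(1_J*1_{J'})/\sqrt{|J||J'|}$. Writing $g=\sum_ig_i(w)z^i$, we have

$$\mu^z_{J,J'}g=\operatorname{row}\Big(\frac{z^aI}{\sqrt{|J|}}\Big)_{a\in J}\ \big[g_{a+b}(w)\big]_{a\in J,\,b\in J'}\ \operatorname{col}\Big(\frac{z^bI}{\sqrt{|J'|}}\Big)_{b\in J'}. \tag{3}$$

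The outer factors have norm 1. The middle factor, with its columns reversed, is a submatrix of the convolution operator of $g(\cdot,w)$. So its norm is at most $\|g\|$.

Let $a\le m$ be a power of two. On $[0,N]$ we have $1=t_a+\eta_a+\eta_a'$, where

$$t_a=\tfrac1a\,1_{[0,a-1]}*1_{[0,K-a]},\qquad \eta_a(i)=\big(1-\tfrac{i+1}a\big)_+,\qquad \eta_a'(i)=\eta_a(N-i).$$

Here $\eta_a$ and $\eta'_a$ are restrictions of hats, so $t_a$ increases norms by a factor of at most 3. Split $[0,K-a]$ into at most 8 intervals $J'$ of size at most $m$. Then, on $[0,N]$,

$$t_a=\sum_{J'}\sqrt{|J'|/a}\ \mu_{[0,a-1],J'},\qquad \eta_a=\frac12\sum_{n=1,2,4,\dots,a/2}\mu_{[0,n-1],[0,n-1]}. \tag{4}$$

The function $\eta_a'$ has the reflected expansion.

**Lemma C.1 (Three Passes).** *Let $a\le m$ be a power of two. Suppose the order $\sigma$ contains $z^{a-1}w^dz^m$ or its reverse as a subword. If the $w$-exponents of a $K\times K$ kernel $g$ lie among $d+1$ consecutive integers, then*

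$$\|g\|_\sigma\le\big(8\sqrt{K/a}+\log_2K\big)\|g\| .$$

*The same holds with the variables exchanged.*

*Proof.* Apply (3) to each term of (4), exchanging $J$ and $J'$ for the reversed word. After a monomial is removed, the three factors have degrees at most $|J|-1$, $d$ and $|J'|-1$. Since $J+J'\subseteq[0,N]$, the unused letters supply that monomial. Lemma A.2 gives $\|\mu^z_{J,J'}g\|_\sigma\le\|g\|$. Sum the coefficients. ∎

**Proof of the upper bound in Theorem 1.** Let $\|f\|\le1$. By symmetry, assume the first $N$ letters include at least $N/2$ letters $z$. The last $N$ letters then include at least $N/2$ letters $w$. So $\sigma$ has a subword $Z_1Z_2W_1W_2$ with $Z_i=z^m$ and $W_i=w^m$.

Hats in $z$ split $f$ into $O(1)$ pieces of norm at most 1, each with its $z$-exponents among $m+1$ consecutive integers. Lemma C.1 therefore gives, for powers of two $a\le m$,

$$\|f\|_\sigma\le C\big(\sqrt{K/a}+\log K\big)\quad\text{whenever }\sigma\text{ contains }w^{a-1}z^mw^m. \tag{5}$$

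Taking $a=1$ settles the case $\operatorname{inv}(\sigma)<K$.

Otherwise, let $b_k$ be the number of letters $z$ after the $k$th $w$. Since $\sum_kb_k\ge\operatorname{inv}(\sigma)$, some $k$ has $kb_k\ge\operatorname{inv}(\sigma)/(1+\ln N)$. Mark the first $k$ letters $w$ and the $b_k$ letters $z$ that follow them.

Let $a$ and $b$ be the largest powers of two not exceeding $\min(m,\lceil k/2\rceil)$ and $\min(m,\lceil b_k/2\rceil)$. Then $a\ge k/14$ and $b\ge b_k/14$. It therefore suffices to prove

$$\|f\|_\sigma\le C\big(K/\sqrt{ab}+\log K\big).$$

**Case 1.** At least half of the marked letters $w$ precede $Z_2$. Then $\sigma$ contains $w^az^mw^m$, and (5) applies.

**Case 2.** At least half of the marked letters $z$ follow $W_1$. Then $\sigma$ contains $z^mw^mz^b$, and the mirror image of (5) applies.

**Case 3.** Otherwise $\sigma$ contains $z^mw^az^bw^m$, using $Z_1$ and $W_2$. Write

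$$f=t_b^zt_a^wf+(\eta_b+\eta_b')^zf+t_b^z(\eta_a+\eta_a')^wf .$$

Lemma C.1 bounds each half of the second term through the subword $w^az^bw^m$. It bounds each half of the third term through $z^mw^az^b$.

By (4), the first term is a sum of at most 64 terms with coefficients at most $m/\sqrt{ab}$. Apply (3) in both variables. Each term factors as a row in $z$, a row in $w$, a constant contraction, a column in $z$ and a column in $w$. Up to a monomial, their degrees are at most $m,a,0,b,m$, and the unused letters supply the monomial. So each such product lies in $\mathcal C(\sigma)$. ∎

## Appendix D: The Lower Bound for Few Passes

We prove Theorem 2(a) by comparing derivatives on the diagonal $z=w=\lambda$. Section D.1 bounds them from below for the target. Sections D.2 and D.3 bound them from above for products.

On the unit disc, let $d\nu=\frac2\pi\ln\frac1{|\lambda|}\,d(\text{area})$, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. For smooth $u$, Green's formula gives

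$$\int\bar\partial\partial u\,d\nu=\frac1{2\pi}\int_0^{2\pi}u(e^{\mathrm i\theta})\,d\theta-u(0). \tag{6}$$

In particular, a vector polynomial $\psi=\sum c_n\lambda^n$ satisfies $\|\psi'\|_\nu^2=\sum_{n\ge1}|c_n|^2\le\|\psi\|^2$.

### D.1 The Target

Define

$$f(z,w)=\frac16\sum_{m=1,2,4,\dots,2^{L-1}}z^{4m}\,b_m(w/z),\qquad b_m(\zeta)=\frac1m\sum_{j=0}^{m-1}(\zeta^j-\zeta^{j+m}).$$

Since $4m\le N$, this is a $K\times K$ kernel.

We have $b_m(1)=0$. For other $|\zeta|=1$, put $t=m|1-\zeta|$. Then $|b_m(\zeta)|=|1-\zeta^m|^2/t\le\min(t,4/t)$. The sum of this bound over a full dyadic progression is $2t_0+4/t_0\le6$, where $t_0$ is the member in $(1,2]$. Thus $\|f\|\le1$.

Direct differentiation gives

$$\partial_wf(\lambda,\lambda)=-\frac1{24}\sum_m(\lambda^{4m})',\qquad \partial_z\partial_wf(\lambda,\lambda)=-\frac16\sum_m(2m^2+m)\lambda^{4m-2}.$$

The first identity yields

$$\|\partial_wf(\lambda,\lambda)\|_\nu=\sqrt L/24. \tag{7}$$

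For the second, put $n=4m$ and $|\lambda|=e^{-t}$, so that $d\nu=4te^{-2t}\,dt\,d\theta/2\pi$. The mean of $|\partial_z\partial_wf|$ on this circle is at least the modulus of any Fourier coefficient. Hence it is at least $\frac{n^2}{48}e^{-(n-2)t}$. Integrating over the $L$ disjoint ranges $1/n\le t<2/n$ gives

$$\int|\partial_z\partial_wf(\lambda,\lambda)|\,d\nu\ge\frac L{12}\int_1^2se^{-s}\,ds\ge\frac L{40}. \tag{8}$$

### D.2 The Mixed Derivative of a Product

Let $h=f/a=G_1\cdots G_r$. Evaluate every factor at $\lambda$. Define the rows $\chi_i=G_1\cdots G_{i-1}$ and the columns $\psi_i=G_{i+1}\cdots G_r$. By the maximum principle, these and the $G_i$ are contractions throughout the disc.

**Lemma D.1 (Derivative of One Pass).** *$\|G_i'\psi_i\|_\nu\le2$ and $\|\chi_iG_i'\|_\nu\le2$.*

*Proof.* Use $G_i'\psi_i=(G_i\psi_i)'-G_i\psi_i'$ and the remark after (6). The row case follows by transposition. ∎

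The derivative $\partial_z\partial_wh(\lambda,\lambda)$ has one term for each pair $i<j$ of factors in different variables. There are at most $r^2/4$ such pairs. Each term has modulus at most $|\chi_iG_i'|\,|G_j'\psi_j|$, whose integral is at most 4 by Cauchy–Schwarz. So $\int|\partial_z\partial_wh|\,d\nu\le r^2$, and (8) gives

$$a\ge\frac{L}{40r^2}.$$

### D.3 The First Derivative of a Product

Lemma D.1 gives $\|\partial_wh\|_\nu\le2r$. We improve this to $O(\sqrt r)$ by using the fact that all passes together can absorb at most one unit of energy.

Put $A_i=I-G_i^*G_i$ and $B_i=I-G_iG_i^*$. At each point of the disc, telescoping gives

$$\sum_i\psi_i^*A_i\psi_i\le1,\qquad\sum_i\chi_iB_i\chi_i^*\le1. \tag{9}$$

Dropping the index $i$, define $R_\varepsilon=(A+\varepsilon)^{-1}$ and $Q_\varepsilon=(B+\varepsilon)^{-1}$ for $\varepsilon>0$.

**Lemma D.2 (Weighted Derivative of One Pass).**

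$$\|Q_\varepsilon^{1/2}G'R_\varepsilon\psi\|_\nu\le2\varepsilon^{-1/2},\qquad\|\chi Q_\varepsilon G'R_\varepsilon^{1/2}\|_\nu\le2\varepsilon^{-1/2}.$$

*Proof.* Write $R=R_\varepsilon$ and $Q=Q_\varepsilon$. Put $\varphi=R\psi$, $v=\psi'+G^*G'\varphi$ and $u=\psi^*R\psi$. From $\partial R=RG^*G'R$ we obtain

$$\partial\varphi=Rv,\qquad\bar\partial\varphi=R(G')^*G\varphi,\qquad\partial u=\varphi^*v .$$

Differentiating once more,

$$\bar\partial\partial u=|R^{1/2}v|^2+|G'\varphi|^2+|R^{1/2}(G')^*G\varphi|^2 .$$

Since $0\le u\le1/\varepsilon$, formula (6) gives $\int\bar\partial\partial u\,d\nu\le1/\varepsilon$.

The relation $GR=QG$ implies $I+GRG^*=(1+\varepsilon)Q$. Therefore

$$|Q^{1/2}G'\varphi|\le\big(|G'\varphi|^2+|R^{1/2}(v-\psi')|^2\big)^{1/2}\le(\bar\partial\partial u)^{1/2}+\varepsilon^{-1/2}|\psi'| .$$

Taking $L^2(\nu)$ norms proves the first bound. For the second, apply the first to $G^T$ and $\chi^T$. ∎

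**Lemma D.3 (Square-Root Growth).** *$\big\|\sum_i|\chi_iG_i'\psi_i|\big\|_\nu\le(1+3\sqrt2)\sqrt r$.*

*Proof.* By scaling and continuity, we may assume $\|G_i\|<1$ for all $i$. Then $\varepsilon R_\varepsilon$ and $\varepsilon Q_\varepsilon$ vanish at $\varepsilon=0$. Their derivatives in $\varepsilon$ are $AR_\varepsilon^2$ and $BQ_\varepsilon^2$.

Integrate the derivative of $(\varepsilon Q_\varepsilon)G'(\varepsilon R_\varepsilon)$ over $[0,1]$, and use $I-R_1=AR_1$ and $I-Q_1=BQ_1$. This gives

$$G'=G'AR_1+BQ_1G'R_1+\int_0^1\varepsilon BQ_\varepsilon^2G'R_\varepsilon\,d\varepsilon+\int_0^1\varepsilon Q_\varepsilon G'AR_\varepsilon^2\,d\varepsilon .$$

Multiply by $\chi$ on the left and $\psi$ on the right. Each of the four terms is then a product of a row and a column, as in the table.

| Term | Factor bounded by (9) | Factor bounded by Lemma D.1 or D.2 | Inequality used with (9) |
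|---|---|---|---|
| 1 | $AR_1\psi$ | $\chi G'$ | $A^2R_1^2\preceq A/4$ |
| 2 | $\chi BQ_1^{1/2}$ | $Q_1^{1/2}G'R_1\psi$ | $B^2Q_1\preceq B/2$ |
| 3 | $\varepsilon^{1/2}\chi BQ_\varepsilon^{3/2}$ | $\varepsilon^{1/2}Q_\varepsilon^{1/2}G'R_\varepsilon\psi$ | $\int_0^1\varepsilon B^2Q_\varepsilon^3\,d\varepsilon\preceq B/2$ |
| 4 | $\varepsilon^{1/2}AR_\varepsilon^{3/2}\psi$ | $\varepsilon^{1/2}\chi Q_\varepsilon G'R_\varepsilon^{1/2}$ | $\int_0^1\varepsilon A^2R_\varepsilon^3\,d\varepsilon\preceq A/2$ |

The inequalities in the last column are checked on eigenvalues $x\in(0,1]$. The last two use $\int_0^\infty\varepsilon(x+\varepsilon)^{-3}d\varepsilon=1/(2x)$.

Apply Cauchy–Schwarz over $i$, and also over $\varepsilon$ in terms 3 and 4. By (9), the squares of the factors in the second column total at most $\frac14,\frac12,\frac12,\frac12$ at every point of the disc. In each row, the squares of the factors in the third column have total $\nu$-integral at most $4r$. The four terms therefore contribute at most $\sqrt r$, $\sqrt{2r}$, $\sqrt{2r}$ and $\sqrt{2r}$. ∎

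The derivative $\partial_wh(\lambda,\lambda)$ is the sum of $\chi_iG_i'\psi_i$ over the factors in $w$. By (7) and Lemma D.3,

$$a\ge\frac{\sqrt{L/r}}{24(1+3\sqrt2)}\ge\frac1{130}\sqrt{\frac Lr}.$$

Finally, grouping the factors of (1) by passes gives a product $G_1\cdots G_r$ of the required kind. This proves Theorem 2(a). ∎

## Appendix E: Upper Bounds for Interleaved Orders

**Lemma E.1 (Unrolling).** *Let $s,q\ge1$ be integers. Suppose every monomial $\zeta^iw^j$ of a matrix polynomial $F$ satisfies $si+j\le qs/2$. Then $\|F(z^s,w)\|_\tau\le2\|F\|$ for $\tau=(z^sw^s)^q$.*

*Proof.* Put $M=qs$, and let $D$ multiply $\zeta^iw^j$ by $si+j$. Bernstein's inequality for $\lambda\mapsto F(\lambda^s\zeta,\lambda w)$ shows that $D$ has norm at most $M/2$ on these polynomials. So $G=(1-D/M)^{-1}F$ satisfies $\|G\|\le2\|F\|$. Rescale so that $\|G\|=1$, and take a realization $E$ of $G$ from Section 2.2.

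On input $x$, run the recursion

$$\big(y_t,\ u_t\oplus v_t\big)=E\big(x/\sqrt M,\ z^su_{t-s}\oplus wv_{t-1}\big),\qquad 0\le t<M,$$

with $u_t=v_t=0$ for $t<0$. Expanding the realization gives $y_t=M^{-1/2}\sum_{si+j\le t}G_{ij}z^{si}w^jx$. Hence

$$M^{-1/2}\sum_ty_t=\sum_{i,j}\Big(1-\frac{si+j}M\Big)G_{ij}z^{si}w^jx=F(z^s,w)x .$$

Keep the unused inputs, the waiting states and the outputs in separate channels. Splitting $x$, each application of $E$, and the final sum are then constant contractions.

Before each time $t\ge1$, multiply $v_{t-1}$ by $w$, using one block. If $s$ divides $t$, also multiply all waiting states $u$ by $z^s$, using $s$ blocks. Each $u_t$ that is used receives this factor exactly once. The resulting word is $w^{s-1}(z^sw^s)^{q-1}$, which is a subword of $\tau$.

As $x$ varies, the coefficients of the $u_t$ and $v_t$ span finite-dimensional subspaces of $\mathcal H_1$ and $\mathcal H_2$. Compressing $E$ to these subspaces leaves the recursion unchanged and makes the width finite. ∎

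**Lemma E.2 (Reduction to Low Degree).** *Let $k\ge1$ be an integer. Suppose the order $\sigma$ has a subword $\tau$ with at most $N/2$ letters of each kind. Suppose also that $\|g\|_\tau\le\kappa\|g\|$ for all $g$ of degree at most $2(N-1)/k$ in each variable. Then $\alpha(\sigma)\le(k+1)^2\kappa$.*

*Proof.* Hats of width $\lceil N/k\rceil$ in both variables split $f$ into at most $(k+1)^2$ pieces of norm at most $\|f\|$. Within a piece, the exponents of each variable differ by at most $2(N-1)/k$.

By Lemma A.2(3), we may reflect each piece so that its lowest exponents $a,b$ are at most $N/2$. The piece is then $z^aw^bg$ with $g$ as in the hypothesis. Apply Lemma A.2(2). ∎

**Proof of the upper bound in Theorem 3.** For $N=1$ the order is separable, and its attenuation is $\sqrt2$. For $N\ge2$, take $q=\lfloor N/2\rfloor$, $\tau=(zw)^q$ and $k=16$. The polynomials in Lemma E.2 have total degree at most $(N-1)/4\le q/2$. Lemma E.1 with $s=1$ gives $\kappa=2$. Thus $\alpha((zw)^N)\le2\cdot17^2=578$. ∎

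**Lemma E.3 (Long Passes).** *Suppose $g$ has degree at most $qs/4$ in each variable and is divisible by $z^{s-1}$ or by $w^{s-1}$. Then $\|g\|_\tau\le2\|g\|$ for $\tau=(z^sw^s)^{q+2}$.*

*Proof.* Suppose $z^{s-1}$ divides $g=\sum_ig_i(w)z^i$. Define a block matrix $F$ by

$$F_{ab}(\zeta,w)=\sum_{i\in\mathbb Z}g_{si+a+b}(w)\zeta^i,\qquad 0\le a,b<s .$$

Divisibility removes all terms with $i<0$, so $F$ is a polynomial. Moreover,

$$z^{a+b}F_{ab}(z^s,w)=\frac1s\sum_{\xi^s=1}\xi^{-a-b}g(\xi z,w).$$

Thus $F(z^s,w)$ equals $\bigoplus_\xi g(\xi z,w)$ up to unitary factors, and $\|F\|=\|g\|$. Summing over $a$ and $b$ gives

$$g=\operatorname{row}(z^aI/\sqrt s)_a\ F(z^s,w)\ \operatorname{col}(z^bI/\sqrt s)_b .$$

Lemmas A.2 and E.1 give the bound for the word $z^s(z^sw^s)^qz^s$. This word and its version with the letters exchanged are both subwords of $\tau$. ∎

**Proof of Theorem 2(b).** For $r<2048$, use the order $z^{\lfloor N/2\rfloor}w^Nz^{\lceil N/2\rceil}$. It has $\Lambda\le2$, so Theorem 1 gives $\alpha\le C\log K$.

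Otherwise put $q=\lfloor r/8\rfloor\ge256$ and $s_0=\lfloor N/(2q+4)\rfloor\ge1$, so that $qs_0\ge N/8$. Extend $\tau=(z^{s_0}w^{s_0})^{q+2}$ by two passes to an order. This order has $2q+6\le r$ passes. By Lemma E.2 with $k=64$, it suffices to bound $\|g\|_\tau$ when $\|g\|\le1$ and $g$ has degree at most $qs_0/4$ in each variable.

Define $s_{j+1}=\lceil8s_j/q\rceil$, and stop at the first $J$ with $s_J=1$. Each step either reaches 1 or divides $s_j$ by at least $\sqrt q$. So $J=O(\log K/\log r)$.

Let $\mu_j$ be the sum of the hats of width $s_j$ with peaks $0$ and $s_j$. It equals 1 on $[0,s_j]$ and vanishes from $2s_j$ on. Let $\mu_{-1}=1$, and put $g_j=\mu_j^z\mu_j^wg$. For $0\le j<J$,

$$g_{j-1}-g_j=(\mu_{j-1}-\mu_j)^z\mu_{j-1}^wg+\mu_j^z(\mu_{j-1}-\mu_j)^wg .$$

The two terms are divisible by $z^{s_j}$ and $w^{s_j}$ respectively. Each has norm at most 8 and degree at most $qs_j/4$ in each variable. So Lemma E.3 applies to each with $s=s_j$.

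The remainder $g_{J-1}$ has norm at most 4 and degree at most $q/4$ in each variable, so Lemma E.3 applies to it with $s=1$. All the words used are subwords of $\tau$. Summing gives

$$\|g\|_\tau\le32J+8=O(\log K/\log r). \qquad∎$$
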